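# Lower bounds on equations and pivot choices for symmetric generalized inverse eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider symmetric generalized inverse eigenvalue problems of order $n$ whose smallest prescribed eigenvalue has multiplicity $m$, $2\le m\le n-2$, the others being simple. Dai's algorithm applies the Gauss–Newton method to $m^2+n-m$ equations selected by column pivoting. We study formulations that keep its local quadratic convergence, choose among $k$ smooth systems according to the pencil, and use $e$ equations more than the minimum $m(m+1)/2+n-m$. If each shifted matrix is treated separately, as in Dai's algorithm, the least possible $k$ has order $1+m(n-m)/(e+1)$, uniformly in $m,n,e$. For such formulations with $k=1$, the least possible $e$ lies between $m(n-m)-6n$ and $m(n-m)$. For arbitrary formulations with $k=1$, the least number of equations has order $mn$, and we find it exactly when $2n-m$ is a power of two.

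*AMS classification:* 65F18; 65H10; 57R20

*Keywords:* Inverse problems; Multiple eigenvalues; Pivoting; Gauss–Newton method; Lower bounds; Characteristic classes

## 1. Introduction

Write $S_n$ for the space of real symmetric matrices of order $n$. Suppose that $A(c),B(c)\in S_n$ are $C^2$ functions on an open subset of $\mathbb R^n$, with $B(c)$ positive definite. We are concerned with the following generalized inverse eigenvalue problem.

**GIEP.** For prescribed real numbers $\lambda_1,\dots,\lambda_n$, determine $c$ so that they are the eigenvalues of the pencil $A(c)-\lambda B(c)$.

As in Dai [3], we assume that
$$\lambda_1=\dots=\lambda_m<\lambda_{m+1}<\dots<\lambda_n .$$

If $m=1$, Newton's method can be applied to the $n$ smooth equations $\det(A(c)-\lambda_iB(c))=0$, or to the eigenvalues themselves; see [2,5,9]. If $m\ge2$, the first system is singular at a solution and the second is in general not differentiable. Building on Li [16], Dai [3] used QR-like decompositions with column pivoting of the shifted matrices $A(c)-\lambda_iB(c)$. Their trailing blocks give $m^2+n-m$ equations. He proved that the Gauss–Newton method converges locally quadratically if the Jacobian has full rank at the solution and the permutations are constant near it. Smooth LU decompositions have since been used in the same spirit for multiple nonlinear eigenvalues [4].

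Pivoting makes this formulation a choice among many smooth systems, with $\binom nm$ possibilities for the multiple eigenvalue. It is natural to ask whether one system of the same size would do, as it does for $m=1$, and if not, how many are needed.

In this paper we call the smooth systems *branches*. We require that, for every pencil with the prescribed spectrum, one branch gives quadratic convergence for all problems that are solved by this pencil and satisfy Dai's rank condition. A formulation is *pivot-free* if it has one branch. It is *shiftwise* if, like Dai's, it consists of one block of equations for each shifted matrix. Put
$$q=n-m,\qquad r=m(m+1)/2,$$
and assume throughout that $m,q\ge2$. The number of equations is always $N=r+q+e$ with an *excess* $e\ge0$. We prove the following.

1. A shiftwise formulation with $k$ branches and excess $e$ exists if $k(e+1)>mq$, and only if $k(\lfloor e/2\rfloor+1)>\lfloor m/2\rfloor\lfloor q/2\rfloor$.
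2. The least excess of a pivot-free shiftwise formulation lies between $mq-6n$ and $mq$. Such a formulation with Dai's number of equations exists if $m\ge(2n+1)/3$, and only if $m>2n/3-14$.
3. Every pivot-free formulation, shiftwise or not, has more than $mn/6$ equations. If $2n-m$ is a power of two, the least excess is exactly $mq$.

These results concern the size of formulations, not the cost of evaluating them.

We know of no earlier lower bound for this question beyond $N\ge r+q$. The closest work concerns *linear* maps on $S_n$ whose kernel contains no nonzero matrix of rank at most $m$. Falikman, Friedland and Loewy [6] found the least number of components of such a map in cases where the complex determinantal variety has odd degree; see also Xu [22]. Friedland and Krattenthaler [8] studied the 2-adic valuation of that degree and suggested that it matters when the degree is even. Result 3 uses the same parity, for nonlinear maps of the whole pencil. Results 1 and 2 need no parity assumption.

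Bounding the branching of an algorithm by cup products is Smale's idea [21]. Integrality theorems are a classical source of non-immersion results [17] and have been applied to quantum tomography [13,14]. For Schur polynomials in Pontryagin roots see, for example, [7]. The main step towards result 1 is a positivity property of Pontryagin classes, which we obtain from the commutator of two Gaussian matrices.

Section 2 defines formulations and relates them to vector bundles. Section 3 supplies the characteristic classes. The bounds are proved in Section 4, and Section 5 gives examples.

We denote the Euclidean norm by $\|\cdot\|$ and the orthogonal projector onto a subspace $K$ by $\Pi_K$. For an integer $j$, $\nu(j)$ is the exponent of $2$ in $j$, and $\beta(j)$ is the sum of its binary digits.

## 2. Formulations and quadratic convergence

Let $f$ be a $C^2$ map with Jacobian $J$ and $f(c^*)=0$. We say that the Gauss–Newton method *converges quadratically at* $c^*$ if there is a constant $C$ such that, for all $c\ne c^*$ near $c^*$, the matrix $J(c)$ has full column rank and
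$$\|c-g(c)-c^*\|\le C\|c-c^*\|^2,\qquad g=(J^TJ)^{-1}J^Tf. \tag{1}$$

**Lemma 2.1.** *This holds if and only if $J(c^*)$ has full column rank.*

**Proof.** Sufficiency follows from $f(c)=J(c)(c-c^*)+O(\|c-c^*\|^2)$.

Conversely, assume (1), take $c^*=0$, and suppose that $J(0)h=0$ with $\|h\|=1$. The right-hand side of
$$w'(s)=s^{-2}\,[\,g(sw)-sw\,],\qquad w(0)=h,$$
is continuous and bounded for small $s>0$ and $\|w-h\|\le1/2$. By Carathéodory's theorem there is a local solution. The curve $c(s)=sw(s)$ satisfies $sc'=g(c)$. Since $Jg$ is an orthogonal projection of $f$,
$$\frac{d}{ds}\|f(c(s))\|^2=\frac2s f^TJg\le\frac2s\|f(c(s))\|^2 .$$
Thus $\|f(c(s))\|/s$ is nonincreasing. Its limit at $0$ is $\|J(0)h\|=0$. Hence $f$ and $g$ vanish along the curve, which contradicts (1). $\square$

Let $\mathcal M$ be the set of pairs $(A,B)\in S_n^2$, with $B$ positive definite, that have the prescribed eigenvalues. For $(A^*,B^*)\in\mathcal M$ choose $X=[X_1,v_{m+1},\dots,v_n]$ such that $X^TB^*X=I$ and $X^TA^*X=\operatorname{diag}(\lambda_i)$. For $E,F\in S_n$ define
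$$L(E,F)=\operatorname{diag}\Big(X_1^T(E-\lambda_1F)X_1,\ \big(v_i^T(E-\lambda_iF)v_i\big)_{i>m}\Big).$$
The values lie in a space $\mathcal D$ of symmetric block diagonal matrices, of dimension $r+q$. The map $L$ is onto, because $L(X^{-T}SX^{-1},0)=S$ for $S\in\mathcal D$.

A solution $c^*$ with $(A(c^*),B(c^*))=(A^*,B^*)$ is *regular* if the map $h\mapsto L(DA(c^*)h,DB(c^*)h)$ is injective. This is the rank condition of [3, Theorem 3.2]. Indeed, by [3, Theorem 2.3], the derivative of each trailing block at a solution is the derivative of the shifted matrix, multiplied on both sides by bases of its kernel.

**Definition 2.1.** A *residual* is a $C^2$ map $\Phi$ from an open set $U\subset S_n^2$ to $\mathbb R^N$ that vanishes on $U\cap\mathcal M$. It is *admissible* at $(A^*,B^*)\in U\cap\mathcal M$ if the following holds: for every GIEP with a regular solution $c^*$ at which the pencil is $(A^*,B^*)$, the Gauss–Newton method for $\Phi(A(c),B(c))$ converges quadratically at $c^*$.

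A *formulation with $k$ branches and $N$ equations* is a list of $k$ residuals with values in $\mathbb R^N$, at least one of which is admissible at each point of $\mathcal M$. It is *shiftwise* if each residual has the form
$$\Phi(A,B)=\big(\varphi_1(A-\lambda_1B),\ \varphi_{m+1}(A-\lambda_{m+1}B),\ \dots,\ \varphi_n(A-\lambda_nB)\big),$$
where each $\varphi_i$ is a $C^2$ map, with at least one component, on an open subset of $S_n$.

Dai's formulation is shiftwise, with excess $m(m-1)/2$. To see that its branches can be taken smooth, fix a permutation matrix $P$. If $M\in S_n$ has rank $q$ and the first $q$ columns of $MP$ are independent, then the leading $q\times q$ block of $P^TMP$ is nonsingular. Wherever that block is nonsingular, orthogonalizing these columns followed by the last $m$ columns of $P$ gives a smooth QR-like decomposition. The same applies to the simple eigenvalues. By [3, Theorem 3.1] the iterates do not depend on this choice of decomposition.

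**Lemma 2.2.** *A residual is admissible at $(A^*,B^*)$ if and only if $\ker D\Phi=\ker L$ there. In particular, every formulation has $N\ge r+q$.*

**Proof.** We first show that $\ker L\subset\ker D\Phi$ for every residual. After a congruence, $A^*=\operatorname{diag}(\lambda_i)$ and $B^*=I$. Given $(E,F)\in\ker L$, put
$$Z_{ij}=\frac{E_{ij}-\lambda_jF_{ij}}{\lambda_i-\lambda_j}\quad(\lambda_i\ne\lambda_j),\qquad Z_{ij}=\tfrac12F_{ij}\quad(\lambda_i=\lambda_j).$$
Congruence by $I+tZ$ gives a curve in $\mathcal M$ with tangent $(E,F)$. Hence $D\Phi(E,F)=0$.

Thus $D\Phi=\Theta L$ for a linear map $\Theta$ on $\mathcal D$. If $\Theta$ is injective, then $\Phi$ is admissible by Lemma 2.1. Otherwise, since $\dim\mathcal D\ge n$, we can choose orthonormal $D_1,\dots,D_n\in\mathcal D$ with $\Theta D_1=0$. The problem
$$A(c)=A^*+\sum_{j=1}^nc_jX^{-T}D_jX^{-1},\qquad B(c)=B^*$$
has the regular solution $0$, at which the Jacobian of the residual is rank deficient. By Lemma 2.1, $\Phi$ is not admissible. $\square$

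The proof shows that our lower bounds remain valid if formulations only have to handle affine problems with constant $B$.

Let $G(m,q)$ be the Grassmannian of $m$-dimensional subspaces $K\subset\mathbb R^{m+q}$, and let $\gamma$ be its tautological bundle. The bundle $V=\operatorname{Sym}^2\gamma$ has rank $r$ and fibres
$$V_K=\{H\in S_n:\operatorname{range}H\subset K\}.$$

**Lemma 2.3.** *If a shiftwise formulation has $k$ branches and excess $e$, then $G(m,q)$ is covered by $k$ open sets, over each of which $V$ embeds in the trivial bundle of rank $r+e$.*

**Proof.** For each branch, take the set of those $K$ for which $\varphi_1$ is defined at $I-\Pi_K$ and its derivative there is injective on $V_K$. This set is open. Over it the derivative is the required embedding, because $\varphi_1$ has at most $N-q=r+e$ components.

To see that the sets cover, fix $K$ and an orthonormal basis $v_{m+1},\dots,v_n$ of $K^\perp$. Put
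$$B^*=\Pi_K+\sum_{i>m}\frac{v_iv_i^T}{\lambda_i-\lambda_1},\qquad A^*=\lambda_1B^*+I-\Pi_K .$$
This pair lies in $\mathcal M$, with eigenspaces $K$ and $\mathbb Rv_i$. Take a branch $\Phi$ that is admissible there, and let $H\in V_K$ satisfy $D\varphi_1(H)=0$.

For $i>m$, the pair $(E,F)=(\lambda_1H,H)/(\lambda_1-\lambda_i)$ lies in $\ker L$ and has $E-\lambda_iF=H$. So $D\varphi_i(H)=0$ by Lemma 2.2. Therefore $(H,0)\in\ker D\Phi=\ker L$, which forces $H=0$. $\square$

The open sets depend only on the maps $\varphi_1$. In the shiftwise lower bounds it therefore suffices to count the choices made for the multiple eigenvalue.

## 3. Characteristic classes

We use the standard properties of characteristic classes in [18], together with the *covering principle*: if a cohomology class vanishes on each of $k$ open sets that cover a space, then its $k$th power is zero.

For $a,b\ge1$, let $\mathcal R$ be the ring of symmetric integer polynomials in $u_1,\dots,u_a$, modulo the complete symmetric polynomials $h_j$ with $j>b$. This is the cohomology ring of the Grassmannian of $a$-planes in $\mathbb C^{a+b}$ [10, Chapter 14]. The Schur polynomials $s_\mu$ with $\mu$ inside the $a\times b$ rectangle form a basis, and the others vanish. Let $\int z$ be the coefficient of $(u_1\cdots u_a)^b$ in this basis. The pairing $\int zz'$ is unimodular, and $\int s_1^{ab}>0$.

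**Theorem 3.1** (See [12]). *The projective variety of complex symmetric matrices of order $a+b$ and rank at most $a$ has degree*
$$\delta(a,b)=\int\prod_{i\le j}(1-u_i-u_j)^{-1}=\prod_{j=0}^{b-1}\binom{a+b+j}{b-j}\Big/\binom{2j+1}{j}. \tag{2}$$

The integral is the Segre number of the symmetric square of the tautological bundle, whose projectivization maps birationally onto the variety.

**Lemma 3.2.** *We have $\nu(\delta(a,b))\le a+5b$ and $\nu(\delta(2p,b))\le p\,(\beta(p+b)-1)$. In particular, $\delta(2p,b)$ is odd if $p+b$ is a power of two.*

**Proof.** Legendre's formula $\nu(j!)=j-\beta(j)$ and (2) give
$$\nu(\delta(a,b))=\sum_{j=0}^{b-1}\big[1+\beta(a+2j)-\beta(a+b+j)\big]\le2b+\sum_{j=0}^{b-1}\big[\beta(\lfloor a/2\rfloor+j)-\beta(a+b+j)\big].$$
Among $b$ consecutive integers, the number whose binary expansion contains $2^i$ differs from $b/2$ by at most $2^{i-1}$. So this digit contributes at most $\min(2^i,b)$ to the last sum, and at most $0$ if $2^i>a+b$. The digits with $2^i\le b$ contribute at most $2b$ in total. There are at most $1+a/b$ digits with $b<2^i\le a+b$. This proves the first bound.

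By [8, Lemma 2.4],
$$\nu(\delta(2p,b))=\sum_{j=0}^{p-1}\big[\beta(p+b+j)-\beta(j)-1\big].$$
The second bound follows because $\beta$ is subadditive. $\square$

Now let $G'=G(2a,2b)$, a closed orientable manifold of dimension $4ab$. Denote its tautological bundle by $\gamma'$, and put $V'=\operatorname{Sym}^2\gamma'$. Write the rational Pontryagin class formally as $p(\gamma')=\prod_{i=1}^a(1+x_i^2)$. The Chern roots of $\gamma'\otimes\mathbb C$ are $\pm x_i$, so
$$p(V')=\prod_{i\le j}\big(1+(x_i+x_j)^2\big)\prod_{i<j}\big(1+(x_i-x_j)^2\big). \tag{3}$$

**Lemma 3.3.** *Let $\psi(y)=y+O(y^2)$ be a rational power series. The substitution $u_i\mapsto\psi(x_i^2)$ defines a ring homomorphism $\iota:\mathcal R\otimes\mathbb Q\to H^*(G';\mathbb Q)$. For a suitable orientation, $\iota((u_1\cdots u_a)^b)$ is the top-degree class with value $1$ on $[G']$.*

**Proof.** The class $\prod_i(1+\tau\psi(x_i^2))$ is multiplicative. Its inverse is therefore the corresponding class of $\gamma'^\perp$, which has degree at most $b$ in $\tau$. So $h_j$ maps to zero for $j>b$.

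The image of $(u_1\cdots u_a)^b$ is $p_a(\gamma')^b$. Up to sign, this is the Euler class of the sum of $2b$ copies of $\gamma'$. Projecting $2b$ fixed independent vectors onto $K$ gives a section of that sum. Its only zero is the orthogonal complement of their span, and this zero is transversal. $\square$

Define a symmetric power series $\Gamma$ by
$$\Gamma(x_1^2,\dots,x_a^2)=\prod_{i\le j}\big(1-(x_i+x_j)^2\big)^{-1}\prod_{i<j}\big(1-(x_i-x_j)^2\big)^{-1}. \tag{4}$$

**Lemma 3.4.** *In the expansion of $\Gamma$ in Schur polynomials, every $s_\mu$ with at most $a$ parts has a strictly positive coefficient.*

**Proof.** Let $\Xi$ be a real skew-symmetric matrix of order $2a$ with eigenvalues $\pm\mathrm ix_j$, where the $x_j$ are small and real. The operator $\mathcal K:S\mapsto\Xi S-S\Xi$ on $S_{2a}$ is skew-adjoint for the trace inner product. Its eigenvalues are $\pm\mathrm i(x_i+x_j)$ for $i\le j$, $\pm\mathrm i(x_i-x_j)$ for $i<j$, and $a$ zeros.

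Let $S,T$ be independent standard Gaussian elements of $S_{2a}$, and put $Z=2(ST-TS)$. Integrating first over $T$ gives
$$\mathbb E\exp\big(\tfrac12\operatorname{tr}\Xi Z\big)=\mathbb E\exp\langle\mathcal KS,T\rangle=\det(I-\mathcal K^*\mathcal K)^{-1/2}=\Gamma(x^2). \tag{5}$$

Write the eigenvalues of the skew-symmetric matrix $Z$ as $\pm\mathrm iz_j$. Harish-Chandra's formula [11], in its form for the orthogonal group (see [19]), states that
$$\int_{O(2a)}\exp\big(\tfrac12\operatorname{tr}\Xi QZQ^T\big)\,dQ=C_a\,\frac{\det[\cosh(x_iz_j)]}{\prod_{i<j}(x_i^2-x_j^2)(z_i^2-z_j^2)},$$
where $dQ$ is normalized Haar measure and $C_a>0$. Expanding $\cosh$ and using the Cauchy–Binet formula turns the right-hand side into
$$C_a\sum_\mu\frac{s_\mu(x^2)\,s_\mu(z^2)}{\prod_{i=1}^a\big(2(\mu_i+a-i)\big)!}.$$
All terms are nonnegative, and the law of $Z$ is invariant under orthogonal conjugation. Taking expectations and comparing with (5), we find that the coefficient of $s_\mu$ in $\Gamma$ is a positive multiple of $\mathbb E\,s_\mu(z^2)$.

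Finally, $\det(ST-TS)$ is a nonzero polynomial, as direct sums of noncommuting $2\times2$ matrices show. Thus almost surely all $z_j\ne0$, and then $s_\mu(z^2)>0$. $\square$

We also need the following integrality theorem. The number in it is the index of a spin$^c$ Dirac operator, twisted by $\eta$ and by the spinor bundle of $W$.

**Theorem 3.5** (See [1,15,17]). *Let $Y$ be a closed oriented manifold of even dimension. Let $W$ be an oriented real vector bundle on $Y$ of rank $\rho$, with $p(W)=\prod_j(1+y_j^2)$. Suppose that $w_2(Y)$ and $w_2(W)$ are reductions of integral torsion classes. Then, for every virtual complex vector bundle $\eta$,*
$$2^{\lfloor\rho/2\rfloor}\Big\langle\hat A(Y)\operatorname{ch}(\eta)\prod_j\cosh(y_j/2),\,[Y]\Big\rangle\in\mathbb Z .$$

## 4. Equations versus branches

From now on $a=\lfloor m/2\rfloor$ and $b=\lfloor q/2\rfloor$. We begin with the construction against which the lower bounds are to be measured.

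**Theorem 4.1.** *If $k(e+1)>mq$, there is a shiftwise formulation with $k$ polynomial branches and excess $e$.*

**Proof.** Let $\sigma_j(M)$ be the $j$th elementary symmetric function of the eigenvalues of $M$. Put
$$C(M)=\sum_{j=0}^q(-1)^j\sigma_{q-j}(M)M^j,\qquad\Psi(M)=C(M)\,M\,C(M).$$
If $M\in S_n$ has rank $q$ and kernel $K$, then $C(M)=\sigma_q(M)\Pi_K$ with $\sigma_q(M)\ne0$. Hence $\Psi(M)=0$, and the derivative at $M$ is
$$D\Psi(H)=\sigma_q(M)^2\,\Pi_KH\Pi_K .$$

Consider $k$-tuples of linear maps $\Lambda_l:S_n\to\mathbb R^{r+e}$. For fixed $K$, the condition that none of them be injective on $V_K$ is algebraic, of codimension $k(e+1)$. This exceeds $\dim G(m,q)=mq$. So for almost every tuple, each $V_K$ is mapped injectively by some $\Lambda_l$. Fix such a tuple and set
$$\Phi_l(A,B)=\Big(\Lambda_l\Psi(A-\lambda_1B),\ \big(\det(A-\lambda_iB)\big)_{i>m}\Big).$$
At a point of $\mathcal M$, the derivative of the $i$th determinant is a nonzero multiple of $v_i^T(E-\lambda_iF)v_i$. Hence $\ker D\Phi_l=\ker L$ whenever $\Lambda_l$ is injective on $V_K$, where $K=\ker(A-\lambda_1B)$. Lemma 2.2 completes the proof. $\square$

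For $q'\le q$ we regard $G(2a,q')$ as a submanifold of $G(m,q)$, adding a fixed orthogonal line to each subspace if $m$ is odd. With $\gamma'$ and $V'$ denoting the bundles of the smaller Grassmannian, the restriction of $V$ is
$$V'\quad(m\text{ even}),\qquad V'\oplus\gamma'\oplus\mathbb R\quad(m\text{ odd}). \tag{6}$$

**Theorem 4.2.** *Every shiftwise formulation with $k$ branches and excess $e$ satisfies*
$$k\,(\lfloor e/2\rfloor+1)>ab .$$
*Consequently, the least number $k_{\min}$ of branches of a shiftwise formulation with excess $e$ satisfies*
$$\frac{mq}{9(e+1)}<k_{\min}\le\frac{mq}{e+1}+1 .$$

**Proof.** Put $j=\lfloor e/2\rfloor+1$, and let $\bar p_j$ be the component of degree $4j$ of the rational class $p(V)^{-1}$. Over each open set of Lemma 2.3, $V$ has a complement of rank $e$ in a trivial bundle. There $\bar p_j$ is the $j$th Pontryagin class of the complement, which vanishes because $2j>e$. By the covering principle, $\bar p_j^{\,k}=0$.

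Restrict to $G'=G(2a,2b)$, and take $\psi(y)=y$ in Lemma 3.3. By (3), (4) and (6), $\bar p_j$ restricts to $(-1)^j\iota(\Gamma_j)$. Here $\Gamma_j$ is the homogeneous part of degree $j$ of $\Gamma$ if $m$ is even, and of $\Gamma\prod_i(1-u_i)^{-1}=\Gamma\sum_lh_l$ if $m$ is odd.

Products of Schur polynomials are nonnegative combinations of Schur polynomials. So in both cases Lemma 3.4 gives $\varepsilon>0$ such that $\Gamma_j-\varepsilon s_1^j$ is such a combination. If $kj\le ab$, it follows that
$$\big\langle\iota(\Gamma_j^k\,s_1^{ab-kj}),[G']\big\rangle=\int\Gamma_j^k\,s_1^{ab-kj}\ \ge\ \varepsilon^k\int s_1^{ab}>0 .$$
This contradicts $\bar p_j^{\,k}=0$. The last assertion follows from $ab\ge mq/9$ and Theorem 4.1. $\square$

For $k=1$ and large $m,q$, Theorems 4.1 and 4.2 leave a factor of about two in the excess. The next theorem removes it.

**Theorem 4.3.** *The excess of a pivot-free shiftwise formulation satisfies*

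1. *$e\ge mq-2\nu(\delta(m/2,q/2))-1$ if $m$ and $q$ are even;*
2. *$e\ge mq-\frac m2\log_2n-1$ if $m$ is divisible by $4$;*
3. *$e\ge mq-6n$ in all cases.*

**Proof.** By Lemma 2.3 and (6), the bundle $V'$ on $G'=G(2a,2b)$ has a complement $W_0$ of rank $e'=r+e-a(2a+1)$ in a trivial bundle. We apply Theorem 3.5 to $W=W_0\oplus\det\gamma'$.

First we check its hypotheses. For a real bundle $\zeta$ of rank $l$, the splitting principle gives
$$w_1(\operatorname{Sym}^2\zeta)=(l-1)w_1(\zeta),\qquad w_2(\operatorname{Sym}^2\zeta)=\tbinom{l-1}2w_1(\zeta)^2+(l-2)w_2(\zeta).$$
Put $\alpha=w_1(\gamma')=w_1(\gamma'^\perp)$. Both $V'$ and $\operatorname{Sym}^2\gamma'^\perp$ then have $w_1=\alpha$ and $w_2\in\{0,\alpha^2\}$. Their sum with $TG'=\gamma'\otimes\gamma'^\perp$ is trivial. Hence $TG'$ and $W$ are orientable, and each has $w_2\in\{0,\alpha^2\}$. Finally, $\alpha^2$ is the reduction of the torsion class $c_1(\det\gamma'\otimes\mathbb C)$.

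Now choose $\psi(x^2)=2\cosh x-2$ in Lemma 3.3. By (3), the multiplicative class $\prod\cosh(y_j/2)$ of $V'$ equals
$$\prod_{i\le j}\frac{\cosh x_i+\cosh x_j}{2}=\iota\Big(\prod_{i\le j}\Big(1+\frac{u_i+u_j}4\Big)\Big).$$
The same class of $W$ is therefore $\iota(\omega)$, where
$$\omega=\prod_{i\le j}\Big(1+\frac{u_i+u_j}4\Big)^{-1}.$$
By (2),
$$\int\omega=(-4)^{-ab}\,\delta(a,b). \tag{7}$$

Every element of $\iota(\mathcal R)$ is the Chern character of a virtual bundle. Indeed,
$$\sum_l\tau^l\operatorname{ch}\textstyle\bigwedge^l(\gamma'\otimes\mathbb C)=\displaystyle\iota\Big(\prod_i\big((1+\tau)^2+\tau u_i\big)\Big).$$
For $l\le a$, the coefficient of $\tau^l$ in the last product is the $l$th elementary symmetric polynomial plus an integer combination of lower ones. These coefficients therefore generate $\mathcal R$.

Theorem 3.5, applied with the zero bundle, now shows that
$$\ell(z)=\langle\hat A(G')\,\iota(z),[G']\rangle$$
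is an integer for all $z\in\mathcal R$. By unimodularity, $\ell(z)=\int\theta z$ for some $\theta\in\mathcal R$. The constant term of $\theta$ is $\ell((u_1\cdots u_a)^b)=1$, so $\theta$ is a unit of $\mathcal R$.

Choose $\eta$ with $\operatorname{ch}\eta=\iota(\theta^{-1})$. Since $W$ has rank $e'+1$, Theorem 3.5 shows that
$$2^{\lceil e'/2\rceil}\,\ell(\theta^{-1}\omega)=2^{\lceil e'/2\rceil}\int\omega$$
is an integer. With $\nu_0=\nu(\delta(a,b))$, (7) gives $e'\ge4ab-2\nu_0-1$. Equivalently,
$$e\ge mq-\Delta-2\nu_0-1,\qquad\Delta=r+mq-a(2a+1)-4ab .$$

If $m$ and $q$ are even, then $\Delta=0$, which proves part 1.

If $m=4p$, then $\Delta\le m$. Also $p+b\le n/2-1$, so $\beta(p+b)\le\log_2n-1$. Lemma 3.2 gives $2\nu_0\le\frac m2\log_2n-m$, which proves part 2.

In general $\Delta\le m+n$ and $2\nu_0\le m+5q$. Thus $\Delta+2\nu_0+1\le3m+6q+1\le6n$. $\square$

We finally allow the equations to depend on $A$ and $B$ in any way.

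**Theorem 4.4.** *Let $2^t$ be the largest power of two not exceeding $2a+2q$. Every formulation with $k$ branches and $N$ equations satisfies*
$$k\,(N-n+2a)\ \ge\ a(2^t+1)\ >\ \frac{m(2n-m)}6 . \tag{8}$$
*If $2n-m$ is a power of two, the least excess of a pivot-free formulation is exactly $mq$.*

**Proof.** The second inequality follows from $a\ge m/3$ and $2^t\ge a+q+1$. For the first, put $\rho=N-n+2a$ and $q'=2^{t-1}-a\le q$. Lemma 2.2 gives $\rho\ge a(2a+1)$, which settles the case $q'\le0$.

Let $q'\ge1$, and let $V'$ now denote the bundle over $G(2a,q')$. Its projectivization $\mathbb P(V')$ has dimension $d=a(2^t+1)-1$. Let $\xi$ be its tautological line bundle, and put $x=w_1(\xi)$. The projective bundle formula gives
$$\langle x^d,[\mathbb P(V')]\rangle=\langle w(V')^{-1},[G(2a,q')]\rangle=\delta(2a,q')\bmod2 .$$
The last equality holds because the mod 2 cohomology of the real Grassmannian is that of the complex one with degrees halved, Stiefel–Whitney roots replacing Chern roots in (2). Since $a+q'=2^{t-1}$, Lemma 3.2 gives $x^d\ne0$.

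Let $Y$ be the set of matrices $A$ such that $(A,I)\in\mathcal M$ and $K=\ker(A-\lambda_1I)$ lies in $G(2a,q')$. It is the bundle of complete flags in $K^\perp$ over $G(2a,q')$. Let $\tilde Y$ be its pullback to $\mathbb P(V')$. Passing to a flag bundle is injective on mod 2 cohomology, so $x^d\ne0$ on $\tilde Y$.

At $A\in Y$, the map $E\mapsto L(E,0)$ is injective on $V_K\oplus\bigoplus_{i>m}\mathbb R\,v_iv_i^T$. By (6), the pullback of this bundle to $\tilde Y$ contains $\xi\oplus\mathbb R^{n-2a}$. By Lemma 2.2, the derivatives of the branches embed the latter bundle in $\mathbb R^N$ over $k$ open sets that cover $\tilde Y$.

On each of these sets the complement has rank $\rho-1$ and total Stiefel–Whitney class $(1+x)^{-1}$, so $x^\rho=0$ there. The covering principle gives $x^{k\rho}=0$. Hence $k\rho>d$, which proves (8).

If $2n-m$ is a power of two, then $m=2a$ and $2^t=m+2q$. For $k=1$, (8) reads $r+e\ge r+mq$. Theorem 4.1 attains this bound. $\square$

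## 5. Examples

**Example 5.1.** Let $m=2$. Dai's formulation has $n+2$ equations and $\binom n2$ pivot choices for the double eigenvalue. By Theorems 4.1 and 4.2, the least number of branches of a shiftwise formulation of this size lies between $\lfloor n/2\rfloor$ and $n-1$. By Theorem 4.4, any pivot-free formulation needs at least $2n-1$ equations. The number $3n-3$ always suffices, and it is necessary when $n-1$ is a power of two.

**Example 5.2.** The tests with multiple eigenvalues in [3] have $m=3$ and $n=6$ or $n=8$. They use $12$ and $14$ equations, respectively. In both cases $a=1$ and $2^t=8$. By (8), pivot-free formulations for problems of these sizes need at least $13$ and $15$ equations. The obstruction is thus already present in small dimensions.

**Example 5.3.** Fix Dai's size $N=m^2+q$, so that $e=m(m-1)/2$. By Theorems 4.1 and 4.4, the least number $k$ of branches over all formulations satisfies
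$$\frac{2n-m}{6m}<k\le\frac{2(n-m)}{m-1}+1 .$$
So the $\binom nm$ pivot choices can be replaced by a number of branches of order $n/m$, and this order is optimal.

By Theorem 4.1, one shiftwise branch suffices when $m(m-1)/2\ge mq$, that is, when $m\ge(2n+1)/3$. Conversely, suppose that one shiftwise branch suffices. The last display gives $n/m<7/2$. Theorem 4.3 then gives
$$\frac{m-1}2\ge n-m-\frac{6n}m>n-m-21,$$
so $m>2n/3-14$.

**Example 5.4.** The 2-adic term in Theorem 4.3 cannot be omitted. Let $n=2^j\ge4$ and $m=n-2$. Since $\delta(m/2,1)=n/2$, a pivot-free shiftwise formulation has $e\ge mq-2j+1$.

The Radon–Hurwitz construction [20] gives a $(2j-2)$-dimensional linear space of scalar multiples $Q$ of orthogonal matrices of order $n/2$. The matrices
$$\begin{pmatrix}\tau I&Q\\Q^T&-\tau I\end{pmatrix},\qquad\tau\in\mathbb R,$$
form a subspace of $S_n$ of dimension $2j-1$ whose nonzero elements are nonsingular. A surjective linear map with this kernel is injective on every $V_K$. Using it in the proof of Theorem 4.1 gives a pivot-free shiftwise formulation with $e=mq-2j+4$. In this family the lower bound is therefore sharp to within three equations.

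We have not determined the best constant in Theorem 4.2 for $k>1$, nor whether Theorems 4.2 and 4.3 extend to formulations that are not shiftwise.
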